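# SOLO: The Value of Credit Assignment in Large Cooperative Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K$ agents learn from one team reward, the variance of each agent's policy gradient grows with $K$. Critics, counterfactual replay and reward regression are built to remove this variance. We ask how many reward calls any such method can save. We study finite action sets and Gaussian random rewards with interactions of any fixed order, a family that includes the Gaussian version of the COSAC benchmark. We compare arbitrary centralized learners with teams in which each agent sees only its own shared-credit gradient, on the budget scale at which learning first occurs. As $K\to\infty$, both are governed by one single-agent problem, the **cavity bandit**. When reward noise dominates teammate noise, both optimal scores converge to its value, for cumulative and final reward alike. Shared credit is then asymptotically Bayes-optimal. At any fixed positive noise level, no method saves more than a factor of one plus the ratio of teammate variance to noise variance. Even with noiseless rewards, the saving at fixed accuracy is bounded independently of $K$. The matching learner, SOLO, is fully decentralized.

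## 1 Introduction

The usual case for credit assignment is a variance calculation. An agent that treats the team reward as its own also receives the randomness of all its teammates (Wolpert and Tumer, 2001; Kuba et al., 2021). COSAC (Deshmukh et al., 2026) reduces this noise by fitting an additive reward model to each batch. On a bandit with random pairwise interactions, its lead over the shared-credit method MA-GRPO (Liu et al., 2025) widens as the team grows.

Such comparisons concern particular estimators and update rules. They leave open whether a large team needs credit assignment to learn quickly. A central learner can do much more than reduce variance. It can model interactions, correlate the agents' exploration, replay counterfactuals, and choose every rollout from the full posterior. To price credit assignment, we must bound all of these at once.

**Our contributions.**

1. **The cavity bandit.** We define a single-agent bandit whose Gaussian payoffs have a covariance set by the agent's own strategy (Definition 1). Under dominant reward noise, its value is the exact limit of the team's Bayes-optimal score (Theorem 2).
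2. **SOLO algorithm.** *SOLO* (**S**hared-credit **O**ptimization with a **L**ocal **O**nsager correction) turns a cavity-bandit strategy into a team learner with the same limiting score. Each agent uses only the statistics it would receive under MA-GRPO (Theorem 4).
3. **A converse for every learner.** No centralized learner beats the cavity bandit (Theorem 5). We assume nothing about its stability, batching or computation.
4. **The value of credit assignment.** The largest possible saving in reward calls does not grow with team size, and it disappears under dominant noise (Corollary 3).

## 2 Background

**Regime.** Each of $K$ agents has $A\ge2$ actions. Fix a nonzero polynomial $\xi(q)=\sum_{r\ge1}\gamma_r^2q^r$. The mean reward $f$ is a centered Gaussian function of the joint action, drawn once, with

$$\mathbb E f(a)f(a')=K\,\xi\Big(\tfrac1K\#\{k:a_k=a_k'\}\Big).$$

A reward call at $a$ returns $R=f(a)+\sigma\sqrt K\,\varepsilon$, where $\varepsilon$ is a fresh standard Gaussian. The level $\sigma\ge0$ may depend on $K$. Learners know $\xi$ and $\sigma$.

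For $\xi(q)=q+\lambda^2q^2$ we have $f(a)=\sum_k\varphi_k(a_k)+\lambda\sum_{k<l}g_{kl}(a_k,a_l)$, with independent Gaussian entries of variance $1+\lambda^2/K$ in $\varphi$ and $2/K$ in $g$. This is the form of the matched-variance benchmark of Deshmukh et al.

**Notation.** Let $\psi^k\in\{0,1\}^A$ encode agent $k$'s action, and put $x=(\psi^1,\dots,\psi^K)/\sqrt K\in\mathbb R^d$ with $d=KA$. Then $f=\sqrt K\,H(x)$, where

$$H(x)=\langle G,\Phi(x)\rangle,\qquad \Phi(x)=(\gamma_rx^{\otimes r})_r,$$

and $G$ is standard Gaussian in a direct sum $\mathcal H$ of symmetric tensor spaces. A product policy $(p^1,\dots,p^K)$ has *policy mean* $z=(p^k)_k/\sqrt K$. We write $F(p)=\operatorname{diag}(p)-pp^\top$. Its negative powers are taken on its range.

**Centralized versus shared-credit learners.** A learner makes $n$ calls at $a^{(1)},\dots,a^{(n)}$ and then outputs $a^{(n+1)}$. For a fixed $\alpha\in[0,1]$, its *score* is

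$$\frac1K\,\mathbb E\Big[\frac\alpha n\sum_{t\le n}f(a^{(t)})+(1-\alpha)f(a^{(n+1)})\Big].$$

Thus $\alpha=1$ measures area under the training curve, and $\alpha=0$ measures final reward. Let $\mathrm{OPT}_K(n)$ be the best score when each joint action is an arbitrary randomized function of the whole history. This covers sequential policies, critics, replay and regression on any features.

A *shared-credit learner* collects batches of independent rollouts from product policies. After a batch with mean reward $\bar R$, agent $k$ receives only $\sum_t(R_t-\bar R)(\psi_t^k-p^k)$ and the sample variance of the rewards. The first quantity is its unnormalized MA-GRPO gradient. The agent chooses its next policy from its own history and private randomness. Let $\mathrm{SH}_K(n)\le\mathrm{OPT}_K(n)$ be the best score in this class.

**Noise versus opacity.** Let $\kappa>0$ be any constant such that, with probability tending to one, $\operatorname{Var}_{a\sim\pi}f(a)\le\kappa K$ for every product policy $\pi$. This bounds teammate noise, which Wolpert and Tumer call opacity. Lemma 8 shows that $\kappa=A(2+3\log A)(\xi'(1)+\xi''(1))$ works. We let $K\to\infty$ with

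$$\frac n{K(\sigma^2+\kappa)}\to\tau_-\in(0,\infty),\qquad \frac n{K\sigma^2}\to\tau_+\in(0,\infty].\tag{1}$$

On smaller budget scales the optimal score tends to zero (Section 5).

**Roadmap.** Section 3 states the main result, Section 4 builds SOLO, and Section 5 gives the two matching bounds. Proofs are in the appendices.

## 3 The Cavity Bandit

Consider one agent in a large team. Its teammates' policies determine a payoff vector for its $A$ actions. The payoffs at two times are similar to the extent that the teammates' policies overlap. If all agents follow the same strategy, that overlap is an expectation under the strategy itself.

**Definition 1 (Cavity bandit).** A *plan* consists of a number of rounds $T$, durations $w_1,\dots,w_T\ge0$ summing to one, a random seed $U$, and measurable maps $\phi_1,\dots,\phi_{T+1}$ into the probability simplex on $A$ actions. With budget $\tau$, it plays and observes

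$$p_j=\phi_j(U,y_1,\dots,y_{j-1}),\qquad y_j=\sqrt{\tau w_j}\,F(p_j)^{1/2}h_j+\nu_j .$$

The $\nu_j$ are independent standard Gaussians in $\mathbb R^A$. The *field* $(h_1,\dots,h_{T+1})$ is centered Gaussian, is independent of $(U,\nu)$, and satisfies

$$\mathbb E\,h_ih_j^\top=\xi'(Q_{ij})I_A,\qquad Q_{ij}=\mathbb E\langle p_i,p_j\rangle.\tag{2}$$

The score is $\sum_{j\le T+1}c_j\,\mathbb E\langle p_j,h_j\rangle$, where $c_j=\alpha w_j$ for $j\le T$ and $c_{T+1}=1-\alpha$. Let $\mathcal V(\tau)$ be its supremum over plans, and put $\mathcal V(\infty)=\sup_\tau\mathcal V(\tau)$.

Equation (2) has exactly one solution. The law of $p_1,\dots,p_j$ depends on the field only through $h_1,\dots,h_{j-1}$, and the entrywise image $\xi'(Q)$ of a Gram matrix is positive semidefinite. The function $\mathcal V$ is at most $\sqrt{A\xi'(1)}$. It is nondecreasing because a plan can add noise to its observations.

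**Theorem 2 (Single-agent reduction).** Under (1),

$$\mathcal V(\tau_-)\ \le\ \liminf_{K\to\infty}\mathrm{SH}_K(n)\ \le\ \limsup_{K\to\infty}\mathrm{OPT}_K(n)\ \le\ \mathcal V(\tau_+).$$

**Corollary 3 (The value of credit assignment).** Assume (1).

1. If $\sigma\to\infty$, then $\mathrm{SH}_K(n)$ and $\mathrm{OPT}_K(n)$ both converge to $\mathcal V(\tau_+)$.
2. If $\sigma>0$ is fixed, then $\mathrm{SH}_K(\lceil(1+\kappa/\sigma^2)n\rceil)\ge\mathrm{OPT}_K(n)-o(1)$.
3. For each $\epsilon>0$ there is an integer $C_\epsilon$, independent of $K,n,\sigma$ and $\tau_\pm$, such that $\mathrm{SH}_K(C_\epsilon n)\ge\mathrm{OPT}_K(n)-\epsilon-o(1)$. This includes $\sigma=0$.

To interpret the first case, divide rewards by $K$, so that attainable gains have order one. Then any noise standard deviation much larger than $K^{-1/2}$ qualifies. For constant noise on that scale, $n$ has order $K^2$, as large as the number of pairwise parameters. The benchmark of Deshmukh et al. has vanishing $\sigma$ and falls under the third case.

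**Relation to Aristocrat Utility.** The observation depends on $h$ only through $F(p)h$, whose entries are $p_a(h_a-\langle p,h\rangle)$. These are the Aristocrat Utilities weighted by the policy. Under dominant noise, Theorem 2 says that a noisy record of them is all an agent needs.

**An explicit case.** If $\xi(q)=q$, the field is constant in time. If also $A=2$ and $\alpha=0$, uniform play maximizes $F(p)$ and is therefore optimal. It measures the normalized difference between the two payoffs with precision $\tau/2$, which gives $\mathcal V(\tau)=\sqrt{\tau/(\pi(\tau+2))}$.

## 4 SOLO: Team Learning from Shared Credit

### 4.1 The simulation problem and prior approaches

COMA (Foerster et al., 2018) cleans an agent's signal with a critic, C3 (Chen et al., 2026) with replay, and COSAC with regression. SOLO leaves the signal as it is and has every agent run a private copy of one plan. For this to work, the shared gradient must behave like the observation in Definition 1. The agent must also discount the part of its payoff caused by its own past behavior.

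Call a plan *regular* if its maps are uniformly Lipschitz in the observations, its action probabilities are bounded away from zero, and $Q$ is positive definite. Regular plans approach $\mathcal V(\tau)$ (Lemma 7). Fix one, with $\tau=\tau_-$.

### 4.2 The shared gradient as a Gaussian observation

For a batch of $N$ rollouts, put $r_t=(R_t-\bar R)/\sqrt{K(\sigma^2+\kappa)}$ and $s^2=N^{-1}\sum_tr_t^2$. Let $\Pi_0$ project $\mathbb R^A$ onto the vectors with zero sum. Agent $k$ forms

$$\hat y^k=\frac1{\sqrt N}\sum_tr_tF(p^k)^{-1/2}(\psi_t^k-p^k)+\big(I-\min(s^2,1)\Pi_0\big)^{1/2}\eta^k,\tag{3}$$

where $\eta^k$ is a private standard Gaussian. For an empty batch, $\hat y^k=\eta^k$. Although all agents use the same rewards, their errors are asymptotically independent (Lemma 9).

### 4.3 Removing an agent's own echo

An agent's past policies influence what its teammates learn, and this changes its present payoff. In the limit, the effect is a fixed linear combination of its own past policies. Such a term is called an Onsager correction.

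For nonlinear $\xi$, the matrix $\xi'(Q)$ is positive definite. Write $\xi'(Q)=LL^\top$ with $L$ lower triangular, so that $h_j=\sum_{l\le j}L_{jl}\zeta_l$ for independent standard Gaussians $\zeta_l$. Define

$$\theta_{ji}=\xi''(Q_{ji})\sum_{l=i}^{j-1}(L^{-1})_{li}\,\mathbb E\langle p_j,\zeta_l\rangle\qquad(i<j).$$

For linear $\xi$, set $\theta=0$.

### 4.4 Algorithm and per-iteration cost

Each agent draws a seed $U^k$. For $j=1,\dots,T$:

1. Agent $k$ sets $p_j^k=\phi_j(U^k,y_1^k,\dots,y_{j-1}^k)$.
2. The team collects $w_jn+O(1)$ rollouts, or none if $w_j=0$. The batch sizes sum to $n$.
3. Agent $k$ computes (3) and records $y_j^k=\hat y^k-\sqrt{\tau w_j}\,F(p_j^k)^{1/2}\sum_{i<j}\theta_{ji}p_i^k$.

Agent $k$ draws its final action from $\phi_{T+1}(U^k,y^k_1,\dots,y^k_T)$. The plan, the coefficients and the number of batches do not depend on $K$. Each agent does a constant amount of work per rollout and never sees a teammate's action.

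## 5 Theoretical Analysis

Theorem 2 combines the next two results, which are proved in Appendices C and D.

**Theorem 4 (Achievability).** Under (1), the score of SOLO converges to the score of its regular plan at budget $\tau_-$.

**Theorem 5 (Converse).** Under (1), $\limsup_K\mathrm{OPT}_K(n)\le\mathcal V(\tau_+)$.

The converse turns an arbitrary learner into a plan in three steps. First, we group its calls into a bounded number of classes, each summarized by a policy mean. Second, we show that it learns no more about a typical agent's payoffs than a cavity agent playing those policies would. Third, the cavity agent uses its own observations to generate a fictitious run of the entire central learner, and it plays the role of a random member of that team.

**Proof of Corollary 3.** In the first case $\tau_-=\tau_+$. In the second, enlarging the budget raises $\tau_-$ to the original $\tau_+$.

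For the third, (7) below gives $\mathrm{OPT}_K(n)\le C_0\sqrt{\tau_-}+o(1)$, with $C_0$ depending only on $\xi$ and $\kappa$. If $\tau_-\le\epsilon^2/C_0^2$, a fixed policy with score zero suffices. Otherwise, choose $C_\epsilon$ so that $\mathcal V(C_\epsilon\epsilon^2/C_0^2)\ge\mathcal V(\infty)-\epsilon$, and apply Theorem 2. ∎

The growing variance of shared credit is therefore compatible with a bounded loss. Averaging out teammate noise takes order $K$ calls, but every learner needs order $K$ calls to make progress.

## 6 Conclusion

For large teams with Gaussian random interactions, centralized learning and shared-credit learning reduce to the same single-agent problem. Under dominant reward noise their optimal scores coincide. At lower noise, the possible benefit of credit assignment is bounded independently of team size.

**Limitations and open directions.** The results are asymptotic, average over a known Gaussian prior, and concern budgets of order $K(1+\sigma^2)$. Rewards with sparse or otherwise special structure may behave differently. For bounded $\sigma$ we do not determine the exact optimum, and $\mathcal V$ is variational rather than explicit in general. SOLO uses MA-GRPO's information with an optimized update rule, so our results do not contradict COSAC's measured gains over plain gradient steps in small teams. Computing near-optimal plans is a natural next problem.

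## A Extended related work

**Credit assignment.** Kuba et al. (2021) and Deshmukh et al. (2026) analyze estimator variance. Le and Ta (2026) and Yang and Liu (2026) improve sample-complexity upper bounds using local rewards or additional guidance, which our model does not supply. Schroeder de Witt et al. (2020) found independent learners competitive in experiments. We know of no earlier theorem matching shared-credit learners to the centralized Bayes optimum for interacting rewards.

**Spin glasses.** Our reward is a mixed spin glass, and the closest mathematical work concerns its optimization. Montanari (2019) and El Alaoui, Montanari and Sellke (2021) connect message-passing algorithms to stochastic control. Huang and Sellke (2021) and Sellke (2025) prove matching limits for stable algorithms. Celentano et al. (2020) reduce first-order estimation methods to message passing, and Benning and Döring (2026) describe gradient-span methods on Gaussian functions. These works allow exact gradients or full access to the data. We charge for each noisy evaluation of a joint action, include cumulative reward, and allow every learner.

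**Borrowed techniques.** Self-consistency conditions like (2) come from dynamical mean-field theory, where they describe a specified dynamics (Sompolinsky and Zippelius, 1982; Galla and Farmer, 2013). Appendix C.3 adapts the Gaussian conditioning argument of Bolthausen (2014) and Bayati and Montanari (2011). Following an output's conditional mean in Lemma 11 is related to the correlation functions of Huang and Sellke, and to their stochastic-control work with Sun on perceptron models.

## B Notation and tools

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for Frobenius norms. Constants $C$ depend on $\xi$, $A$, $\kappa$ and the finite limits in (1). In Appendix C they may also depend on the plan.

Let $D(x):\mathbb R^d\to\mathcal H$ be the derivative of $\Phi$. Both $\Phi$ and $D$ are bounded and Lipschitz on the unit ball, uniformly in $d$. Differentiating $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$ gives

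$$\langle D(x)v,\Phi(y)\rangle=\xi'(\langle x,y\rangle)\langle v,y\rangle,\qquad D(x)^*D(y)=\xi'(\langle x,y\rangle)I+\xi''(\langle x,y\rangle)\,yx^\top.\tag{4}$$

**Lemma 6.** (a) For each $e\in\mathcal H$ there is $B_e\succeq0$ with $\operatorname{tr}B_e\le C|e|^2$ such that, on the unit ball,

$$\langle e,\Phi(x)-\Phi(y)\rangle^2+|(D(x)-D(y))^*e|^2\le(x-y)^\top B_e(x-y).$$

(b) If a random point $x$ of the unit ball has mean $m$ and covariance $\Sigma$, then $|\mathbb E\Phi(x)-\Phi(m)|\le C\|\Sigma\|_F$.

*Proof.* (a) Telescope the tensor powers. Each term contracts a component $e_r$ of $e$ once with $x-y$, and otherwise with vectors of norm at most one. Take $v^\top B_ev=C\sum_r|e_r[v]|^2$, where $e_r[v]$ denotes one contraction.

(b) Expand in $v=x-m$. Linear terms have mean zero. For $i\ge2$ and an independent copy $v'$, we have $|\mathbb Ev^{\otimes i}|^2=\mathbb E\langle v,v'\rangle^i\le4^{i-2}\|\Sigma\|_F^2$. ∎

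We use three published inequalities.

- **Talagrand (1996).** The monotone map from a law $\lambda$ on $\mathbb R$ to $N(0,1)$ has mean squared displacement at most $2\,\mathrm{KL}(\lambda\,\|\,N(0,1))$.
- **Marton (1986).** Any law $\lambda$ can be coupled to a product law $\pi$ on $K$ coordinates with expected Hamming distance at most $\sqrt{K\,\mathrm{KL}(\lambda\|\pi)/2}$.
- **Eldan (2020)**, in the form of El Alaoui and Montanari (2021, Theorem 1). Let $Y=\sqrt b\,z+W$, where $z$, $b\sim\mathrm{Unif}[b_0,2b_0]$ and the standard Gaussian $W$ are independent. Then $\mathbb E\|\operatorname{Cov}(z\mid Y,b)\|_F^2\le\mathbb E|z|^2/b_0$.

## C Proof of Theorem 4 (achievability)

### C.1 Regular plans and typical rewards

**Lemma 7.** At any finite budget, the score of every plan is a limit of scores of regular plans.

*Proof.* Approximate each $\phi_j$ in $L^2$, under the original law of its arguments, by a Lipschitz map into the simplex. Mix the result, with vanishing weight, with a fresh nonconstant random policy whose entries are bounded below. The fresh randomness makes the new overlap matrix $Q'$ positive definite. Denote the new maps by $\phi_j'$.

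Suppose $Q'\to Q$ on indices up to $j$, which holds for $j=1$. Realize the first $j$ fields of both plans from one standard Gaussian vector $\zeta$, using matrix square roots. Then $h_i'\to h_i$ in $L^2$. The relative entropy between the two laws of the seed, $\zeta$ and the observations through round $j$ is

$$\frac\tau2\sum_{i\le\min(j,T)}w_i\,\mathbb E\big|F(\phi_i)^{1/2}h_i-F(\phi_i')^{1/2}h_i'\big|^2\to0,$$

with the expectation under the original plan. Convergence in total variation gives convergence of the round-$j$ payoff, and of $Q'$ on indices up to $j+1$. Induction finishes the proof. ∎

Write $\mathbb E_z$ for expectation under the product policy with mean $z$, with $G$ fixed, and put $H_0=H-\mathbb E_zH$.

**Lemma 8.** With probability tending to one, the following hold uniformly over policy means $z$.

1. $|H|$, $|\nabla H|$ and $\|\nabla^2H\|$ are at most $C\sqrt K$ on the unit ball.
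2. $\mathbb E_zH_0^2\le A(2+3\log A)(\xi'(1)+\xi''(1))$ and $\mathbb E_zH_0^4\le C$.
3. $|\mathbb E_zH-H(z)|=o(\sqrt K)$, and $\sum_k\big|\sqrt K\,\mathbb E_z[H\,(\psi^k-p^k)]-F(p^k)\nabla_kH(z)\big|^2=o(K)$.

*Proof.* A Gaussian tensor of fixed order has injective norm $O(\sqrt d)$, with Gaussian tails. This gives part 1 and shows that $\sup|H|/\sqrt K$ is uniformly integrable.

For part 2, fix a joint action $x$. Let $X$ list the changes in $H$ under its $K(A-1)$ single-agent deviations. The variances are at most $2\xi'(1)/K$. Covariances are nonnegative. They are at most $\xi'(1)/K$ for two deviations of one agent, and at most $\xi''(1)/K^2$ otherwise. With $b=A(\xi'(1)+\xi''(1))$, the covariance matrix thus has trace at most $2b$ and norm at most $b/K$. Gaussian concentration and a union bound over $A^K$ actions give

$$\max_x|X|^2\le\big(\sqrt{2b}+\sqrt{3b\log A}\big)^2\le2b(2+3\log A).$$

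The Efron–Stein inequality yields $\mathbb E_zH_0^2\le\frac12\max|X|^2$ and $\operatorname{Var}_z(H_0^2)\le4\,\mathbb E_zH_0^2\cdot\max|X|^2$.

For part 3, put $v=x-z$ and $\rho=\Phi(x)-\Phi(z)-D(z)v$. The inner product of the error vector with a unit vector $u$ is $\langle G,K\,\mathbb E_z[\rho\langle v,u\rangle]\rangle$. Each term of $\rho$ contains $v^{\otimes i}$ with $i\ge2$.

For $i=2$, independence leaves only terms in which all three factors belong to one agent. Hence $|\mathbb E_z[v^{\otimes2}\langle v,u\rangle]|^2\le CK^{-3}$. For $i\ge3$,

$$|\mathbb E_z[v^{\otimes i}\langle v,u\rangle]|^2=\mathbb E\big[\langle v,v'\rangle^i\langle v,u\rangle\langle v',u\rangle\big]\le CK^{-5/2},$$

because each inner product is sub-Gaussian at scale $K^{-1/2}$.

The Gaussian process indexed by $(z,u)$ therefore has variance $O(K^{-1/2})$. Its Lipschitz constant is polynomial in $K$ with high probability. A net of size $e^{O(K\log K)}$ bounds its supremum by $O(K^{1/4}\sqrt{\log K})$. The same argument handles $\mathbb E_zH-H(z)$, whose variance is $O(1/K)$ by Lemma 6(b). ∎

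### C.2 One batch

For arrays indexed by agents, write $a\approx b$ if $K^{-1}\sum_k|a^k-b^k|^2\to0$ in probability.

**Lemma 9.** Fix $G$ satisfying Lemma 8 and the bound that defines $\kappa$. Fix a product policy with probabilities bounded below and a batch of $N=wn+O(1)$ rollouts, where $w>0$. There is a coupling with a standard Gaussian $\nu\in\mathbb R^d$ such that

$$\hat y^k\approx\sqrt{\tau_-w}\,F(p^k)^{1/2}\nabla_kH(z)+\nu^k.$$

The convergence is uniform over such $G$ and policies.

*Proof.* Let $\ell_t$ have blocks $F(p^k)^{-1/2}(\psi_t^k-p^k)$. These blocks are independent, centered and bounded, with covariance $\Pi_0$. Round $H_0$ to a multiple $H_1$ of $1/K$, and put $r_t'=(H_1(x_t)+\sigma\varepsilon_t)/\sqrt{\sigma^2+\kappa}$.

Replacing $r_t$ by $r_t'$ changes $N^{-1/2}\sum_tr_t\ell_t$ by $O_P(1)$. Indeed, centering at the true mean costs $O_P(\sqrt{K/N})$, and the rounding error contributes a vector with second moment $O(1/K)$. The moment bounds give

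$$s'^2:=\frac1N\sum_tr_t'^2=s^2+o_P(1)\le1+o_P(1),\qquad \max_t|r_t'|=o_P(\sqrt N).$$

The function $H_1$ takes polynomially many values, so $I(x_t;H_1(x_t))=O(\log K)$. Apply Marton's inequality conditionally on its value, independently for each $t$. This gives a rollout $x_t'$ that is independent of $r_t'$ and differs from $x_t$ in $O(\sqrt{K\log K})$ agents on average. Define $\ell_t'$ from $x_t'$, and split

$$\frac1{\sqrt N}\sum_tr_t'\ell_t=\frac1{\sqrt N}\sum_tr_t'(\ell_t-\ell_t')+\frac1{\sqrt N}\sum_tr_t'\ell_t'.$$

The first sum has mean $\sqrt N\,\mathbb E[r'\ell]$. By Lemma 8(3), this is the claimed signal up to $o(\sqrt K)$. Its total variance is at most $(\mathbb Er'^4\,\mathbb E|\ell-\ell'|^4)^{1/2}=o(K)$.

Given $(r_t')$, the second sum has independent blocks with covariance $s'^2\Pi_0$. Lindeberg's theorem and the equality of second moments let us couple each block to a Gaussian with mean squared error $o_P(1)$, uniformly in $k$. The private noise in (3) completes the covariance to $I$, up to another vanishing error. ∎

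### C.3 The limiting dynamics

Apply Lemma 9 in each round, conditionally on $G$, the seeds and the past. For exceptional $G$, take fresh Gaussians. The resulting $\nu_1,\dots,\nu_T$ are independent standard Gaussians, independent of $G$ and the seeds. Define an *ideal run* of SOLO by replacing $\hat y$ with the right side of Lemma 9. Let $z_j$ be its policy means and $g_j=D(z_j)^*G$ its gradients.

Assume first that $\xi$ is nonlinear. Given the seeds, $\nu$ and $g_1,\dots,g_j$, the law of $G$ is $N(P_jG,I-P_j)$. Here $P_j$ projects onto the sum of the ranges of $D(z_1),\dots,D(z_j)$. Let $\hat L$ be the Cholesky factor of $\xi'(\langle z_i,z_l\rangle)_{i,l\le j}$, and put

$$E_j=\sum_{i\le j}(\hat L^{-1})_{ji}D(z_i).$$

By (4), $E_j$ maps $\{z_1,\dots,z_j\}^\perp$ isometrically into the range of $P_j-P_{j-1}$. That range has dimension at most $d$, so at most $j$ of its dimensions are missed.

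Define $\zeta_j$ to agree with $E_j^*G$ on $\{z_1,\dots,z_j\}^\perp$, and complete it with fresh Gaussians. If $\hat L$ is singular, take all of $\zeta_j$ fresh. Then $\zeta_j$ is standard Gaussian and independent of the past. Whenever $\hat L\to L$,

$$P_jG=\sum_{l\le j}E_l\zeta_l+O_P(1).\tag{5}$$

The triples $(U^k,\nu^k,\zeta^k)$ drive independent copies $(\tilde p^k,\tilde h^k,\tilde y^k)$ of the plan. Suppose $y_i\approx\tilde y_i$ for $i<j$. The Lipschitz property gives $p_i\approx\tilde p_i$ for $i\le j$. The law of large numbers then gives $\hat L\to L$ and $\langle z_j,\zeta_l\rangle/\sqrt K\to\mathbb E\langle p_j,\zeta_l\rangle$. The last limit is zero for $l=j$.

Since $g_j=D(z_j)^*P_jG$, equations (4) and (5) give

$$g_j=\sum_{l\le j}\hat L_{jl}\zeta_l+\sum_{i\le l\le j}(\hat L^{-1})_{li}\,\xi''(\langle z_j,z_i\rangle)\langle z_j,\zeta_l\rangle z_i+O_P(1).$$

Therefore

$$g_j^k\approx\tilde h_j^k+\sum_{i<j}\theta_{ji}\tilde p_i^k.\tag{6}$$

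SOLO subtracts the second term. The map $F^{1/2}$ is bounded and Lipschitz on the policies used, and $\tilde h_j$ has bounded fourth moments. Hence $y_j\approx\tilde y_j$, which closes the induction.

Also $H(z_j)=\langle P_jG,\Phi(z_j)\rangle+O_P(1)$. By (4) and (5),

$$\frac{H(z_j)}{\sqrt K}=\sum_{l\le j}\hat L_{jl}\frac{\langle z_j,\zeta_l\rangle}{\sqrt K}+o_P(1)\ \to\ \mathbb E\langle p_j,h_j\rangle.$$

For linear $\xi$, we have $g_j=\gamma_1G$. The ideal agents are then independent copies of the plan, and the same conclusions hold.

Finally, compare the actual and ideal runs by induction. If their earlier observations agree up to $\approx$, their next policy means differ by $o_P(1)$. Their gradients then differ by $o_P(\sqrt K)$, by Lemma 8(1). So (6) holds for the actual run, and Lemma 9 matches its next observation. Lemma 8(1), Lemma 8(3) and uniform integrability convert the limits of $H(z_j)/\sqrt K$ into convergence of the score. ∎

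## D Proof of Theorem 5 (converse)

### D.1 Experiments and linearization

An *experiment* consists of a seed $\omega$, standard Gaussians $Z_1,\dots,Z_n$ independent of it and of each other, and vectors $e_t\in\mathcal H$. Each $e_t$ is measurable with respect to $\mathcal F_{t-1}$, where $\mathcal F_t$ is generated by $(\omega,Z_1,\dots,Z_t)$. We require

$$P_t:=\sum_{s\le t}e_se_s^\top\preceq I,\qquad |e_t|^2\le CK/n,$$

and we put $\hat G_t=\sum_{s\le t}Z_se_s$.

Every learner defines an experiment. Take $\omega$ to be its internal randomness, $Z_t$ the standardized prediction error of call $t$, and

$$e_t=\frac{(I-P_{t-1})\Phi(x_t)}{\sqrt{\sigma^2+\langle\Phi(x_t),(I-P_{t-1})\Phi(x_t)\rangle}}.$$

If the denominator vanishes, take $e_t=0$ and a fresh $Z_t$. By Gaussian conditioning, the posterior of $G$ is $N(\hat G_t,I-P_t)$. Thus, for any $\mathcal F_n$-measurable point $z$ in the unit ball,

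$$\mathbb EH(z)=\mathbb E\langle\hat G_n,\Phi(z)\rangle,\qquad |e_t|^2\le\frac{\xi(1)}{\sigma^2+\xi(1)},\qquad \mathbb E|\hat G_n|^2\le\frac{n\,\xi(1)}{\sigma^2+\xi(1)}.\tag{7}$$

**Lemma 10 (Side information).** Take a fixed number of $\mathcal F_n$-measurable points $z_i$ in the unit ball, and an $\mathcal F_n$-measurable label with a bounded number of values. There is an experiment with the same $e_t$, a larger filtration $\mathcal F'_t$, and a seed that includes the label, such that

$$\mathbb E|\hat G_n-\hat G_n'|^2=O(\sqrt K),\qquad \max_{i,t}\mathbb E\|\operatorname{Cov}(z_i\mid\mathcal F_t')\|_F^2=O(K^{-1/2}).$$

*Proof.* Append to the seed the label and Eldan's observation $(Y,b)$ of the concatenated $z_i$, with $b_0=\sqrt K$. Eldan's inequality, applied conditionally on $\mathcal F_t$ and the label, gives the covariance bound.

Given $\omega$, the appended variables have mutual information $O(\sqrt K)$ with $Z$. By the chain rule, this equals $\sum_t\mathbb E\,\mathrm{KL}(\lambda_t\|N(0,1))$, where $\lambda_t$ is the law of $Z_t$ given the new seed and $Z_{<t}$. Let $Z_t'$ be the image of $Z_t$ under the monotone map from $\lambda_t$ to $N(0,1)$. This map is almost surely invertible. Hence the $Z_t'$ are independent standard Gaussians that, with the new seed, generate the enlarged filtration.

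Talagrand's inequality gives $\mathbb E|Z-Z'|^2=O(\sqrt K)$. Finally, $P_n\preceq I$ implies $|\hat G_n-\hat G_n'|\le|Z-Z'|$. ∎

A *$J$-grid* $0=t_0<\dots<t_J=n$ splits the calls into windows whose lengths differ by at most one.

**Lemma 11 (Linearization).** Suppose $z$ satisfies the covariance bound of Lemma 10. Fix a $J$-grid, and put $m_j=\mathbb E[z\mid\mathcal F_{t_j}]$. For $t$ in window $j$, define the predictable vector $b_t=D(m_{j-1})^*e_t$. Then

$$\mathbb E\sum_t|b_t-D(z)^*e_t|^2\le CK/J+o(K),\tag{8}$$

$$\mathbb E\Big|\mathbb E\Big[\langle\hat G_n,\Phi(z)\rangle-\sum_tZ_t\langle b_t,z\rangle\ \Big|\ \omega\Big]\Big|\le C\sqrt KJ^{-1/4}+o(\sqrt K).\tag{9}$$

*Proof.* Put $\Delta_j=m_j-m_{j-1}$ and $\Sigma_j=\operatorname{Cov}(z\mid\mathcal F_{t_j})$. Then $\sum_j\mathbb E|\Delta_j|^2\le1$. For $t$ in window $j$, pass through $D(m_j)$ and use Lemma 6(a) to get

$$\mathbb E\big[|b_t-D(z)^*e_t|^2\mid\mathcal F_{t_j}\big]\le C|e_t|^2\big(|\Delta_j|^2+\|\Sigma_j\|\big).$$

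Summing proves (8).

Let $W_j=\hat G_{t_j}-\hat G_{t_{j-1}}$. It is centered given $\mathcal F_{t_{j-1}}$, and expanding one increment at a time gives $\mathbb E|W_j|^4\le C(K/J)^2$. By Lemma 6(b) and Taylor's theorem,

$$\mathbb E[\Phi(z)\mid\mathcal F_{t_j}]=\Phi(m_{j-1})+D(m_{j-1})\Delta_j+O\big(\|\Sigma_j\|_F+|\Delta_j|^2\big).$$

Pair this with $W_j$ and average given $\omega$. The first term vanishes. The second gives the window's share of $\sum_tZ_t\langle b_t,z\rangle$. The covariance errors total $o(\sqrt K)$. For the remaining errors, sum the inequality $|W_j||\Delta_j|^2\le\lambda|\Delta_j|^2+4|W_j|^4/\lambda^3$ with $\lambda=\sqrt KJ^{-1/4}$. ∎

### D.2 One agent can imitate the team

A *schedule* for an experiment has a fixed number $T$ of rounds and consists of:

- deterministic times $0=s_0\le\dots\le s_T=n$;
- policy means $z_i=(p_i^k)_k/\sqrt K$ for $i\le T+1$, where $z_i$ is $\mathcal F_{s_{i-1}}$-measurable;
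- $\mathcal F_n$-measurable durations $w_1,\dots,w_T\ge0$ summing to one.

Its score is $K^{-1/2}\,\mathbb E\sum_ic_i\langle\hat G_n,\Phi(z_i)\rangle$, with $c_i$ as in Definition 1.

Put $Q_{il}=\langle z_i,z_l\rangle$ and $\Gamma=\xi'(Q)\otimes I_A$. Let $\iota_k$ embed $\mathbb R^A$ as block $k$ of $\mathbb R^d$. For $v=(v_1,\dots,v_{T+1})$ and a finite budget $\tau$, define

$$D_kv=\sum_iD(z_i)\iota_kv_i,\qquad \Lambda_j^k=\operatorname{diag}\big(\tau w_1F(p_1^k),\dots,\tau w_jF(p_j^k),0,\dots,0\big).$$

By (4), $D_k^*D_k=\Gamma+O(1/K)$ for fixed $T$. The continuous function

$$S(\Gamma,\Lambda)=\Gamma-\Gamma(I+\Lambda\Gamma)^{-1}$$

is the reduction in covariance of an $N(0,\Gamma)$ vector after Gaussian observations with information matrix $\Lambda$. It is nondecreasing in $\Lambda$.

Let $\mathcal T$ be the space of vectors $v$ whose blocks each sum to zero. If $\alpha=0$, we also require all blocks except the last to vanish. Let $\Pi$ project onto $\mathcal T$.

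**Proposition 12.** Fix $T$, $\tau$ and $\epsilon\in(0,1)$. Let $k$ be an independent, uniformly chosen agent. Suppose that for all large $K$, with probability at least $1-\epsilon$,

$$D_k^*P_{s_j}D_k\preceq S(\Gamma,\Lambda_j^k)+\epsilon\Gamma+\epsilon I\quad\text{as forms on }\mathcal T,\text{ for all }j\le T.\tag{10}$$

Then the schedule's score is at most $\mathcal V(\tau)+C_1\sqrt\epsilon+o(1)$, where $C_1$ depends only on $\xi$ and $A$.

*Proof.* *Fixing overlaps and durations.* Round $(Q,w)$ to a finite net of mesh $\delta$, and call the rounded durations $w'$. Apply Lemma 10 to the $z_i$, with the rounded pair as label. Work from now on in the new experiment, with seed $\omega$.

Put $Q'=\mathbb E[Q\mid\omega]$, which is within $2\delta$ of $Q$. Averaging over $k$ gives

$$Q_{il}'=\mathbb E[\langle p_i^k,p_l^k\rangle\mid\omega].\tag{11}$$

Define $\Gamma'$, $\Lambda_j'$ and $c_i'$ from $Q'$ and $w'$.

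*Passing to one agent.* Apply Lemma 11 to each $z_i$ on a $J$-grid. Stack the $k$th blocks of the resulting vectors $b_t$, and let $\beta_t$ be the projection of this stack onto $\mathcal T$. Put $\hat h_t=\sum_{s\le t}Z_s\beta_s$. By (9), the score equals

$$\mathbb E\sum_ic_i'\,\langle p_i^k,(\hat h_n)_i\rangle,\tag{12}$$

up to an error that vanishes as $K\to\infty$, then $J\to\infty$ and $\delta\to0$. The projection has no effect on (12), because each $p_i^k$ has constant sum and $\sum_tZ_tb_t$ is centered given $\omega$.

By (8), $\mathbb E\sum_t|\beta_t-\Pi D_k^*e_t|^2$ vanishes in the same limit. Combine this with (10), the boundedness of $D_k$ and the uniform continuity of $S$ on bounded sets. For small $\delta$ and large $J,K$, with probability at least $1-2\epsilon$,

$$\sum_{t\le s_j}\beta_t\beta_t^\top\prec\bar S_j:=\Pi\big(S(\Gamma',\Lambda_j')+\epsilon\Gamma'+3\epsilon I\big)\Pi\quad\text{on }\mathcal T,\text{ for all }j.\tag{13}$$

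For $s_{j-1}<t\le s_j$, both $\bar S_j$ and the partial sum through $t$ are known before $Z_t$. We may therefore set all $\beta_t$ to zero from the first partial sum that would violate the bound, and $\beta_t$ remains predictable. By Cauchy–Schwarz, this changes (12) by at most

$$\sqrt{2\epsilon}\,\Big(\mathbb E\sum_ic_i'\sum_t|(\beta_t)_i|^2\Big)^{1/2}\le\sqrt{2\epsilon\,(2A\xi'(1)+1)}.$$

Now (13) always holds.

*Constructing the plan.* Fix $\omega$. The plan's seed contains a uniform $k$, a vector $h''\sim N(0,\epsilon\Gamma'+3\epsilon I)$, and independent standard Gaussians $\eta_1,\dots,\eta_n$. Its durations are $w'$. Suppose for now that its field is $h\sim N(0,\Gamma')$, and put

$$\bar h_j=\Pi\big(\mathbb E[h\mid U,y_1,\dots,y_j]+h''\big).$$

The plan generates its own values of $Z_1,\dots,Z_n$. Before round $j$ it has generated $Z_{\le s_{j-1}}$. From these it computes $z_j$ and plays $p_j^k$. After observing $y_j$, it sets, for $t=s_{j-1}+1,\dots,s_j$,

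$$Z_t=\beta_t^\top V_t^{-1}(\bar h_j-\hat h_{t-1})+\sqrt{1-\beta_t^\top V_t^{-1}\beta_t}\ \eta_t,\qquad V_t=\bar S_j-\sum_{s<t}\beta_s\beta_s^\top.$$

This is well defined by (13), with inverses taken on $\mathcal T$. We claim that at every stage

$$\bar h_j\mid(k,Z_{\le t})\ \sim\ N\Big(\hat h_t,\ \bar S_j-\sum_{s\le t}\beta_s\beta_s^\top\Big).\tag{14}$$

It holds for $j=t=0$. A new round adds to $\bar h$ an increment that is centered Gaussian given the plan's entire past. Its covariance is $\bar S_j-\bar S_{j-1}$, which depends only on $(k,Z_{\le s_{j-1}})$. So a new round preserves (14). Given (14) at $t-1$, the variable $Z_t$ is conditionally standard Gaussian, and it is jointly Gaussian with $\bar h_j$ with covariance $\beta_t$. Conditioning on it gives (14) at $t$.

The generated $Z_t$ are therefore independent standard Gaussians, independent of $k$. The plan's policies have the same joint law as $(p_i^k)_i$ given $\omega$. By (11), their overlap matrix is $Q'$. Thus $\Gamma'$ solves (2), and by uniqueness it is this plan's field covariance.

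Finally, for each $i$ with $c_i'>0$, the tower property and (14) give

$$\mathbb E\langle p_i,h_i\rangle=\mathbb E\langle p_i,(\hat h_n)_i\rangle-\mathbb E\langle p_i,(\Pi h'')_i\rangle.$$

The last term has magnitude at most $\sqrt{A\epsilon(\xi'(1)+3)}$. The plan scores at most $\mathcal V(\tau)$, and averaging over $\omega$ finishes the proof. ∎

### D.3 The case $\tau_+<\infty$

Put $\tau=\tau_+$. We build a schedule that has nearly the learner's score and satisfies (10).

*Grouping the calls.* Fix $\delta>0$ and a $J$-grid. Let $\lambda_j$ be the conditional law, given $\mathcal F_{t_{j-1}}$, of a uniformly chosen call $x_t$ in window $j$. Its second-moment matrix has trace one. Project onto its top $\lceil1/\delta\rceil$ eigenvectors, and partition the unit ball of that space into $M=M(\delta)$ cells of diameter at most $\sqrt\delta$. This divides the joint actions into $M$ classes.

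Let $z_{j,c}$ be the mean of class $c$ under $\lambda_j$, or any policy mean if the class has no mass. Let $w_{j,c}$ be its mass times $(t_j-t_{j-1})/n$. Write $\bar x_t=(\bar p_t^k)_k/\sqrt K$ for the class mean assigned to $x_t$. Then

$$\big\|\mathbb E_{\lambda_j}(x-\bar x)(x-\bar x)^\top\big\|\le2\delta.\tag{15}$$

Indeed, the cell diameter bounds this form by $\delta$ on the top eigenspace, and the remaining eigenvalues bound it by $\delta$ on the complement.

Order the $T=JM$ rounds $(j,c)$ lexicographically. Give round $(j,c)$ the time $t_{j-1}$ if $c<M$, and $t_j$ if $c=M$. Let $z_{T+1}$ be the learner's output. This is a schedule.

*The score is preserved.* We have $\mathbb EH(x_t)=\mathbb E\langle\hat G_{t-1},\Phi(x_t)\rangle$. For $t$ in window $j$, replacing $\hat G_{t-1}$ by $\hat G_{t_{j-1}}$ costs at most $C\sqrt{K/J}$. Replacing $x_t$ by $\bar x_t$ then costs at most $C\sqrt{\delta K}$ on average, by Lemma 6(a) and (15). Since $w_{j,c}$ and $z_{j,c}$ are $\mathcal F_{t_{j-1}}$-measurable, what remains is the schedule's score. The two scores differ by at most $C(J^{-1/2}+\sqrt\delta)$.

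*Centering the calls.* Since $S$ is monotone in $\Lambda$, it suffices to check (10) at each window end $t=t_j$. Write $\Lambda$ for agent $k$'s information matrix there. The posterior formula is

$$P_t=I-\Big(I+\sigma^{-2}\sum_{s\le t}\Phi(x_s)\Phi(x_s)^\top\Big)^{-1}.$$

Define $P'$ by replacing $\Phi(x_s)$ with $d_s=\Phi(x_s)-\Phi(\bar x_s)$. The $\bar x_s$ take at most $T$ values, so $P_t-P'$ has rank at most $2T$. Its norm is at most one. Also $\|\sum_kD_kD_k^*\|\le C(T+1)$. Hence, for a uniform agent,

$$\mathbb E\|D_k^*(P_t-P')D_k\|=O(T^2/K).\tag{16}$$

*Bounding the information.* For $B\succeq0$,

$$g^\top\big(I-(I+B)^{-1}\big)g=\min_{g'}\big\{|g-g'|^2+g'^\top Bg'\big\}.$$

Given $v$, put $u=(I+\Lambda\Gamma)^{-1}v$. For $B=\Gamma^{1/2}\Lambda\Gamma^{1/2}$ and $g=\Gamma^{1/2}v$, the minimizer is $\Gamma^{1/2}u$. Therefore

$$v^\top S(\Gamma,\Lambda)v=(v-u)^\top\Gamma(v-u)+(\Gamma u)^\top\Lambda(\Gamma u),\qquad u^\top\Gamma u\le v^\top\Gamma v.\tag{17}$$

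Also $|u|=O(|v|)$ for fixed $T$, because $u=v-\Lambda\Gamma u$. Using $D_ku$ as a test vector for $P'$ gives

$$v^\top D_k^*P'D_kv\le(v-u)^\top\Gamma(v-u)+o(1)|v|^2+\sigma^{-2}\sum_{s\le t}\langle D_ku,d_s\rangle^2.\tag{18}$$

Let $\Psi$ be the tensor feature map of the kernel $\xi'$. It satisfies Lemma 6(a), with the same proof. Put $\Theta=\sum_iu_i\Psi(z_i)^\top$, so that $\|\Theta\|_F^2=u^\top\Gamma u$ and $\Theta\Psi(z_i)=(\Gamma u)_i$. By (4),

$$\sqrt K\langle D_ku,d_s\rangle=\langle\Theta\Psi(\bar x_s),\psi_s^k-\bar p_s^k\rangle+\langle\Theta(\Psi(x_s)-\Psi(\bar x_s)),\psi_s^k\rangle.\tag{19}$$

Both terms are at most $C\|\Theta\|_F$ in magnitude. We bound their squares, summed over $s\le t$ and divided by $n$, uniformly in $\Theta$.

For the second term, Lemma 6(a) gives the bound $C\mathcal E_1\|\Theta\|_F^2$, where

$$\mathcal E_1=\Big\|\frac1n\sum_{s\le n}(x_s-\bar x_s)(x_s-\bar x_s)^\top\Big\|.$$

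Each window contributes a matrix of Frobenius norm $O(1/J)$. Subtracting conditional means leaves a martingale, so (15) gives $\mathbb E\mathcal E_1\le2\delta+C/\sqrt J$.

For the first term, let $X_s$ be the outer square of $(\psi_s^k-\bar p_s^k)\otimes\Psi(\bar x_s)$. Within class $(j,c)$, the one-hot vector $\psi^k$ has covariance $F(p_{j,c}^k)$, however the agents are correlated. So window $j$ contributes to $n^{-1}\sum_sX_s$ a matrix with conditional mean

$$\sum_cw_{j,c}\,F(p_{j,c}^k)\otimes\Psi(z_{j,c})\Psi(z_{j,c})^\top.$$

Let $\mathcal E_2$ be the largest Frobenius deviation of the partial sums, at window ends, from the sums of these means. Doob's inequality gives $\mathbb E\mathcal E_2\le C/\sqrt J$. The first term thus contributes at most $\tau^{-1}(\Gamma u)^\top\Lambda(\Gamma u)+\mathcal E_2\|\Theta\|_F^2$.

Cauchy–Schwarz handles the cross term in (19). Since $n/(K\sigma^2)\to\tau$,

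$$\sigma^{-2}\sum_{s\le t}\langle D_ku,d_s\rangle^2\le(\Gamma u)^\top\Lambda(\Gamma u)+C\big(\sqrt{\mathcal E_1}+\mathcal E_2+o(1)\big)\,u^\top\Gamma u.$$

The constant does not depend on $T$. Given $\epsilon$, take $\delta$ small and $J$ large. Equations (16)–(18) and Markov's inequality then establish (10) for all large $K$. Proposition 12 bounds the learner's limiting score by $\mathcal V(\tau)+C_1\sqrt\epsilon+C(J^{-1/2}+\sqrt\delta)$. All three errors can be made arbitrarily small.

### D.4 The case $\tau_+=\infty$

It suffices to treat $\alpha=0$. A learner can output a random past call with probability $\alpha$, so its optimal score is largest at $\alpha=0$. A plan with a much larger budget can finish its rounds in a vanishing fraction of the time and then repeat its final policy. So $\mathcal V(\infty)$ is smallest at $\alpha=0$.

Let $x$ be the output. Apply Lemma 10 to $x$, which changes the score by $o(1)$. On a $J$-grid, put $m_j=\mathbb E[x\mid\mathcal F_{t_j}]$. Define a schedule with $T=J$, $s_j=t_j$, $w_j=1/J$ and $z_{J+1}=x$. For $j\le J$, obtain $z_j$ by mixing $m_{j-1}$ with the uniform policy, with weight $\delta$ on the latter.

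Let $v$ be a unit vector with zero sum, placed in the last block. The left side of (10) is $\sum_{t\le t_j}\langle e_t,D(x)\iota_kv\rangle^2$. Since $P_n\preceq I$, its square root is at most

$$|D(m_{j-1})\iota_kv|+\sqrt{\mathcal E_{j,k}},\qquad \mathcal E_{j,k}=\sum_{t\le t_j}\big|\iota_k^*(D(x)-D(m_{j-1}))^*e_t\big|^2.$$

For a uniform agent, $\mathbb E\sum_j\mathcal E_{j,k}\le C/J+o(1)$. The terms with $t$ in window $j$ are covered by (8). The earlier terms total $o(1)$, by Lemma 6(a) and the covariance bound. For large $J$ and $K$, with probability at least $1-\epsilon/2$, the left side of (10) is therefore at most $\xi'(|m_{j-1}|^2)+\epsilon/2$ for all $j$ and $v$.

On the right side, $F(p_j^k)\succeq(\delta/A)\Pi_0$. Round $j$ alone thus measures $\langle v,h_j\rangle$ with noise variance at most $AJ/(\delta\tau)$. It follows that

$$v^\top S(\Gamma,\Lambda_j^k)v\ \ge\ \frac{\xi'(\langle z_j,x\rangle)^2}{\xi'(|z_j|^2)+AJ/(\delta\tau)}.$$

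The covariance bound gives $\langle m_{j-1},x\rangle=|m_{j-1}|^2+o_P(1)$, and every policy mean has squared norm at least $1/A$. Choose $\delta$ small and then $\tau$ large. With probability tending to one, the last display is at least $\xi'(|m_{j-1}|^2)-\epsilon/2$ for all $j$.

Hence (10) holds. Proposition 12 bounds the limiting score by $\mathcal V(\infty)+C_1\sqrt\epsilon$, and $\epsilon$ is arbitrary. ∎
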